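\documentclass[10pt,a4paper,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RZ}[1]{\mathsf{Z}_{#1}}
\newcommand{\RW}[1]{\mathsf{W}_{#1}}
\newcommand{\RS}[1]{\mathsf{S}_{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cand}{\mathcal{X}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\Set}[1]{\{#1\}}
\newcommand{\Rd}[1]{\langle #1\rangle}
\newcommand{\SFM}{\mathrm{SFM}}
\newcommand{\Xh}{\hat{X}}

\begin{document}

\title{Successive Omniscience without Knowing the Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In successive omniscience (SO), a subset of the users exchanges its own data before the whole source is exchanged. The subset is complimentary if this adds nothing to the minimum sum-rate. Ding, Kennedy and Sadeghi search for such a subset with $O(n)$ submodular function minimizations (SFMs), assuming that all $n$ users must recover the source. We allow arbitrary receivers, so that some users may be helpers and some receivers may be silent. For $n\geq3$, we give a deterministic algorithm that makes at most $5(n-2)$ SFM calls and is told nothing about the receivers. Its output costs no more, as a first stage, than any proper non-singleton subset that contains a receiver. In particular, the output is complimentary whenever one of these subsets is. This holds for all choices of receivers at once, for real rates and, when entropies are integers, for integer rates. With integer rates and three receivers, computing the minimum sum-rate is NP-hard, and so is extending the guarantee to subsets made of helpers only. In the original model, the algorithm decides whether a complimentary subset exists and otherwise returns a subset of least excess rate. It also finds complimentary subsets that the earlier algorithm misses under integer rates.
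\end{abstract}

\section{Introduction}

Communication for omniscience (CO), introduced by Csisz\'ar and Narayan \cite{Csiszar2004}, concerns a finite set $V$ of users who hold correlated observations and talk over a noiseless broadcast channel. The \emph{active} users have to learn all the observations. The others are \emph{helpers}, who transmit but need not decode \cite{Csiszar2004,MiloHelpers}. There may also be \emph{silent} terminals, which decode but cannot transmit \cite{Gohari2010}. Rates are real in the \emph{asymptotic model}. They are integers in the \emph{non-asymptotic model}, which describes coded cooperative data exchange with indivisible packets \cite{Roua2010,CourtIT2014,MiloIT2016}.

Successive omniscience (SO) lets a subset of the users exchange its observations first, while everyone else listens. For the case where all users are active, Chan \emph{et al.} \cite{ChanSO} characterized the \emph{complimentary} subsets, those that can go first at no cost in sum-rate.\footnote{We keep the spelling used in \cite{DKS2017}.} Ding, Kennedy and Sadeghi \cite{DKS2017} turned this characterization into the CompSetSO algorithm. Their main theorem states that, given an easily computed lower bound on the minimum sum-rate, CompSetSO finds a complimentary subset whenever there is one. It uses $O(|V|)$ submodular function minimizations (SFMs). Ding, Sadeghi and Rakotoarivelo \cite{DSR2019,DSRPartII} later obtained local rates and multi-stage schedules from $O(|V|)$ parametric SFMs. Heidarzadeh and Sprintson \cite{Heidarzadeh2017} studied stages that are prescribed in advance.

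The searches in \cite{DKS2017,DSR2019,DSRPartII} leave three matters open. First, they assume that all users are active, and their output need not be complimentary when there are helpers (Example~\ref{ex:helpers}). Second, they propose no subset when none is complimentary. Third, in the non-asymptotic model they can miss every complimentary proper subset (Example~\ref{ex:miss}).

In this paper, we settle all three with one algorithm, called UnivSO. For $|V|\geq3$, it makes at most $5(|V|-2)$ calls to any exact SFM routine. It needs no bound on the minimum sum-rate and no information about the receivers. For every choice of receivers, in the asymptotic model and in the non-asymptotic model with integer entropies, its output is at least as good a first stage as any proper non-singleton subset containing an active user (Theorem~\ref{theo:main}). The output itself may consist of helpers.

The order of the running time is that of \cite{DKS2017}; what we improve is the scope and the conclusion of the theorem. That order is optimal for deterministic algorithms that access the source only by minimizing entropy minus a modular function (Theorem~\ref{theo:lower}). We also show that the non-asymptotic minimum sum-rate is NP-hard with three active users, and that the restriction to subsets containing an active user cannot be removed unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{theo:hard}). Thus the aim of \cite{DKS2017}, to choose a first stage without solving the global problem, can be met even where the global problem is intractable.

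\section{System Model}

Let $V=\Set{1,\dotsc,n}$ with $n\geq3$. User $i$ observes the component $\RZ{i}$ of a discrete memoryless source. For $X\subseteq V$, we write $H(X)$ for the entropy of $\RZ{X}=(\RZ{i}\colon i\in X)$, and we abbreviate conditional entropies in the same way.

Let $\A$ be a finite nonempty set of \emph{receivers}. Receiver $a$ has side information $\RS{a}$, jointly distributed with $\RZ{V}$. It hears all broadcasts and must recover $\RZ{V}$. User $i$ is \emph{active} if it is itself a receiver, with $\RS{i}=\RZ{i}$, and is a \emph{helper} otherwise. Receivers outside $V$ are silent. The model of \cite{DKS2017} is the case $\A=V$.

\subsection{Minimum Sum-rate}

For a rate vector $\rv=(r_i\colon i\in V)$, let $r(C)=\sum_{i\in C}r_i$, and let $\rv_X$ be the restriction of $\rv$ to $X$. As in \cite{DKS2017}, we work with the Slepian--Wolf constraints. We call $\rv$ \emph{achievable} if
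\begin{equation}\label{eq:SW}
 r(C)\geq h_a(C):=H(\RZ{C}|\RZ{V\setminus C},\RS{a})
\end{equation}
for all $a\in\A$ and $C\subseteq V$. These constraints imply $\rv\geq0$. The least sum-rate $r(V)$ of an achievable vector is denoted by $R_\A$.

In the non-asymptotic model, all rate vectors are required to be integral, and we assume that all entropies $H(\RZ{C})$ and $H(\RZ{C},\RS{a})$ are integers. This holds for packet sources and finite linear sources when entropy is counted in symbols. To treat both models together, let $\Rd{x}=x$ in the asymptotic model and $\Rd{x}=\lfloor x\rfloor$ in the non-asymptotic model.

For $|X|\geq2$, a vector $\sv=(s_i\colon i\in X)$ attains \emph{local omniscience} in $X$ if $s(C)\geq H(C|X\setminus C)$ for all $C\subsetneq X$. This is equivalent to \eqref{eq:SW} with $X$ as both the user set and the receiver set. The multivariate mutual information of $X$ is
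\begin{equation}\label{eq:MMI}
 I(X)=\min_{\Pat}\frac{\sum_{C\in\Pat}H(C)-H(X)}{|\Pat|-1},
\end{equation}
where $\Pat$ ranges over the partitions of $X$ into at least two parts. It is known \cite{Csiszar2004,ChanMMI,MiloIT2016,Ding2016IT} that the least sum-rate for local omniscience is
\begin{equation}\label{eq:local}
 R(X)=H(X)-\Rd{I(X)}.
\end{equation}
A vector that attains local omniscience at this sum-rate is an \emph{optimal local vector}.

\begin{example}\label{ex:system}
Let $\RW{a},\RW{b},\RW{c},\RW{d}$ be independent packets of unit entropy, and let
\begin{align*}
 \RZ{1}&=\RW{a}, & \RZ{2}&=(\RW{a},\RW{b},\RW{c}),\\
 \RZ{3}&=(\RW{b},\RW{c}), & \RZ{4}&=\RW{d}.
\end{align*}
For $\A=\Set{2,3}$, $\Set{1,2,3}$ and $V$, the minimum sum-rates are $2$, $3$ and $4$. They are attained by $(0,1,0,1)$, $(0,2,0,1)$ and $(0,3,0,1)$, respectively.
\end{example}

\section{Successive Omniscience}

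The candidates for the first stage form the family
$$\Cand=\Set{X\subsetneq V\colon |X|\geq2}.$$
The users in the chosen set $X$ transmit at the rates of an optimal local vector $\sv$. A second stage then raises the cumulative rates to an achievable vector $\rv$ with $\rv_X\geq\sv$. We say that $\rv$ \emph{extends} $\sv$.

\subsection{Complimentary User Subset}

For $X\in\Cand$, let $R_\A(X)$ be the least sum-rate of an achievable vector that extends some optimal local vector of $X$. Clearly $R_\A(X)\geq R_\A$. The subset $X$ is \emph{complimentary} if $R_\A(X)=R_\A$.

\subsubsection{Necessary and Sufficient Condition}

When $\A=V$, the achievable vectors of a given sum-rate form a base polyhedron \cite{Ding2016IT}, and the earlier algorithms rely on this. The structure is lost with helpers: in Appendix~\ref{app:hard}, the optimal integer vectors are the solutions of a three-dimensional matching problem. One augmentation property nevertheless survives.

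\begin{lemma}\label{lemma:aug}
Let $\alpha\geq R_\A$ and $X\subseteq V$, and let $\sv=(s_i\colon i\in X)$ satisfy
\begin{equation}\label{eq:poly}
 s(Y)\leq\alpha-H(V)+H(Y),\quad\forall\,\emptyset\neq Y\subseteq X.
\end{equation}
In the non-asymptotic model, let $\alpha$ and $\sv$ be integral. Then $\sv$ extends to an achievable vector of sum-rate $\alpha$.
\end{lemma}

The proof, in Appendix~\ref{app:aug}, adapts the usual exchange argument for base polyhedra \cite{Fujishige2005} to tight sets that belong to different receivers. Note that the receivers enter the hypothesis only through the number $R_\A$.

\begin{theorem}\label{theo:cost}
In either model, every optimal local vector of $X\in\Cand$ extends to an achievable vector of sum-rate $\max\Set{R_\A,H(V)-\Rd{I(X)}}$. Hence
\begin{equation}\label{eq:cost}
 R_\A(X)\leq\max\Set{R_\A,\,H(V)-\Rd{I(X)}}.
\end{equation}
If $X$ contains an active user, equality holds in \eqref{eq:cost}, and $X$ is complimentary if and only if $\Rd{I(X)}\geq H(V)-R_\A$.
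\end{theorem}

Appendix~\ref{app:cost} contains the proof. For $\A=V$, the last statement is \cite[Theorems 4.2 and 5.2]{ChanSO}.

\begin{example}\label{ex:helpers}
On the source of Example~\ref{ex:system}, CompSetSO with its lower bound $\alpha=3$ returns $\Set{1,2}$, for which $I(\Set{1,2})=1$. This subset is complimentary for $\A=V$. For $\A=\Set{2,3}$, however, $R_\A(\Set{1,2})=3>2=R_\A$. The subset $\Set{2,3}$ has $I(\Set{2,3})=2$ and is complimentary for all three receiver sets of Example~\ref{ex:system}.
\end{example}

\subsubsection{One Subset for All Receivers}

Theorem~\ref{theo:cost} suggests maximizing $I$ over $\Cand$, a problem in which $\A$ plays no part. For $|X|\geq2$, let
$$ J(X)=\frac{\sum_{i\in X}H(\Set{i})-H(X)}{|X|-1}. $$
This is the value of the singleton partition in \eqref{eq:MMI}, so $J(X)\geq I(X)$. For real $\theta$, define the submodular function
$$ \psi_\theta(Y)=H(Y)-\sum_{i\in Y}H(\Set{i})+\theta(|Y|-1). $$
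It is zero on singletons, and $\psi_\theta(Y)=(|Y|-1)(\theta-J(Y))$ for $|Y|\geq2$.

\begin{lemma}\label{lemma:J}
Let $|X|\geq2$, and suppose that $J(Y)\leq J(X)$ for all $Y\subseteq X$ with $|Y|\geq2$. Then $I(X)=J(X)$, and $s_i=H(\Set{i})-J(X)$ defines an optimal local vector of $X$ in the asymptotic model.
\end{lemma}

This lemma is not new. It underlies agglomerative info-clustering \cite{ChanAgg}, and rates of this form appear in the protocol of Tyagi and Watanabe \cite{Tyagi2017}. A short proof is included in Appendix~\ref{app:J}.

It is therefore enough to maximize $J$ over $\Cand$. Algorithm~\ref{algo:univ} does so with two subroutines.
\begin{itemize}
\item $\mathrm{Update}(Y)$, for $Y\in\Cand$, sets $\Xh\leftarrow Y$ and $\theta\leftarrow J(Y)$ if $J(Y)>\theta$.
\item $\mathrm{Min}(t,W)$, for $t\in W$, minimizes $\psi_\theta$ over $\Set{Y\colon t\in Y\subseteq W}$ by one SFM call. It returns $\Set{t}$ if the minimum is zero. Otherwise the minimum is negative, and it returns any minimizer.
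\end{itemize}

\begin{algorithm}[t]
\caption{universal subset for SO (UnivSO)}
\label{algo:univ}
\small
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$V=\Set{1,\dotsc,n}$ and an oracle for $H$}
\Output{a subset $\Xh\in\Cand$ and $\theta=I(\Xh)$}
\BlankLine
$\theta\leftarrow-\infty$\;
\lForEach{$u\in V$}{$\mathrm{Update}(V\setminus\Set{u})$}
\tcp{Phase 1: subsets without user $n$}
$\Pat\leftarrow\Set{V\setminus\Set{n}}$\;
\While{some $W\in\Pat$ has $|W|\geq2$}{
  $\mathrm{Update}(W)$\;
  pick $t\in W$ and set $B\leftarrow\mathrm{Min}(t,W)$\;
  replace $W$ in $\Pat$ by $B$ and $W\setminus B$\;
}
\tcp{Phase 2: subsets with user $n$}
\For{$u=1$ \KwTo $n-1$}{
  \Repeat{$Y=\Set{n}$ or $\Set{u+1,\dotsc,n}\not\subseteq Y$}{
    $Y\leftarrow\mathrm{Min}(n,V\setminus\Set{u})$\;
    \lIf{$Y\neq\Set{n}$}{$\mathrm{Update}(Y)$}
  }
}
\Return{$\Xh$ and $\theta$}\;
\end{algorithm}

\begin{theorem}[main theorem]\label{theo:main}
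Let $n\geq3$. The UnivSO algorithm makes at most $5(n-2)$ SFM calls and returns $\Xh\in\Cand$ with $\theta=I(\Xh)=\max_{X\in\Cand}I(X)$. The following hold in the asymptotic model and, for integer entropies, in the non-asymptotic model.
\begin{enumerate}[(a)]
\item For every receiver set $\A$ and every $X\in\Cand$ that contains an active user, $R_\A(\Xh)\leq R_\A(X)$. In particular, $\Xh$ is complimentary if any such $X$ is.
\item For $\A=V$, the subset $\Xh$ minimizes $R_\A(\cdot)$ over $\Cand$, and
$$ R_\A(\Xh)-R_\A=\max\Set{0,\,\Rd{J(V)}-\Rd{\theta}}. $$
So a complimentary subset exists if and only if $\Rd{\theta}\geq\Rd{J(V)}$.
\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. Part (a) uses only the fact that $\Xh$ maximizes $I$. It therefore remains true for the same $\Xh$ if packets are split into equal chunks, which scales $H$. It also remains true if users leave, provided that the remaining set properly contains $\Xh$.

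The next example shows that the converse part of the main theorem of \cite{DKS2017}, that no output means no complimentary subset, fails in the non-asymptotic model. Part (b) gives a correct test.

\begin{example}\label{ex:miss}
Let $\A=V=\Set{1,2,3}$, with independent unit packets distributed as
\begin{gather*}
 \RZ{1}=(\RW{a},\RW{b},\RW{c}),\quad \RZ{2}=(\RW{a},\RW{d},\RW{e}),\\
 \RZ{3}=(\RW{b},\RW{c},\RW{d},\RW{e}).
\end{gather*}
Here $H(V)=5$ and $I(V)=J(V)=\frac52$. In the non-asymptotic model, CompSetSO uses $\alpha=3=R_\A$, and its objective in each iteration is $\psi_2$ plus a constant. For $i=2$, the only minimizer is $\Set{2}$, since $\psi_2(\Set{1,2})=1$. For $i=3$, the only minimizer is $V$, since $\psi_2(V)=-1$ and $\psi_2$ is zero on $\Set{3}$, $\Set{1,3}$ and $\Set{2,3}$. No proper subset is returned. The search in \cite[Algorithm~2]{DSRPartII}, run in the same order, also meets no non-singleton set other than $V$.

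Yet $\Set{1,3}$ is complimentary: user 1 sends $\RW{a}$, and user 3 sends $\RW{b}+\RW{d}$ and $\RW{c}+\RW{e}$. UnivSO returns $\theta=2$ and one of $\Set{1,3}$ and $\Set{2,3}$. By part (b), this subset is complimentary in the non-asymptotic model. In the asymptotic model, it has the least possible excess rate, $\frac12$.
\end{example}

\subsubsection{Complexity}

Let $\SFM(n)$ be the cost of one minimization over $n$ elements. UnivSO runs in $O(n\cdot\SFM(n))$ time and makes $O(n)$ entropy queries outside the SFM calls. With the deterministic routine of Ene and Nguyen \cite{Ene2026}, which uses $O(n^2\log n)$ evaluations in exact real arithmetic, the total is $O(n^3\log n)$ entropy queries.

The updates of $\theta$ are Dinkelbach steps \cite{Dinkelbach1967}. Running such steps to convergence for each user separately gives a bound of $O(n^2)$ calls, unless a parametric solver is available as in \cite{DSR2019}. The linear bound for an arbitrary solver comes from the splitting in Phase~1 and the early exit in Phase~2. It is optimal up to a constant factor in the following sense.

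\begin{theorem}\label{theo:lower}
Suppose that the source can be accessed only through queries $(L,W,\mathbf{w})$, with $L\subseteq W\subseteq V$ and $\mathbf{w}\in\mathbb{R}^V$, that return the minimum and a minimizer of $H(Y)-w(Y)$ over $L\subseteq Y\subseteq W$. In the asymptotic model with $\A=V$, any deterministic algorithm that decides whether a complimentary subset exists needs at least $n-1$ queries in the worst case.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every access made by CompSetSO or UnivSO is of this form, with $L=W$ for a plain entropy query.

With helpers, UnivSO does not report whether its output is complimentary, and it competes only with subsets that contain an active user. In the non-asymptotic model, both limitations are unavoidable unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{theo:hard}
Consider the non-asymptotic model in which each user holds an explicitly listed set of independent packets, three users are active, and there are no silent receivers.
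\begin{enumerate}[(a)]
\item Computing $R_\A$ is NP-hard.
\item Deciding whether some subset containing an active user is complimentary is coNP-hard.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns a complimentary subset whenever $\Cand$ contains one.
\end{enumerate}
\end{theorem}

The reductions are given in Appendix~\ref{app:hard}.

\section{Multi-stage Successive Omniscience}

As in \cite{DKS2017}, further stages are found by recursion. We fuse $\Xh$ into a super user that observes $\RZ{\Xh}$, and run UnivSO again as long as at least three users or super users remain. This takes $O(n^2)$ SFM calls in total. We regard each fused set as a subset of $V$.

\begin{corollary}\label{coro:multi}
Let $X_1\subsetneq\dotsb\subsetneq X_K$ be a chain of fused sets. In either model, there are optimal local vectors $\sv^{(k)}$ of $X_k$, chosen independently of the receivers, such that $\sv^{(k+1)}\geq\sv^{(k)}$ on $X_k$ for all $k<K$. For every $\A$ and every $k$, the vector $\sv^{(k)}$ extends to an achievable vector of sum-rate $\max\Set{R_\A,H(V)-\Rd{I(X_k)}}$.
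\end{corollary}

The proof is in Appendix~\ref{app:multi}. The local stages can thus be planned once. The receivers determine only when to leave the plan and what to send afterwards.

\begin{example}
For the source of Example~\ref{ex:system}, the fused sets are $\Set{2,3}$ and $\Set{1,2,3}$, with cumulative rates $(0,1,0,0)$ and $(0,2,0,0)$. If $\A=\Set{2,3}$, one transmission by user 4 after the first stage completes an optimal solution. If $\A=\Set{1,2,3}$, the same transmission does so after the second stage. If $\A=V$, users 2 and 4 each transmit once more after the second stage.
\end{example}

\section{Conclusion}

We showed that a linear number of SFM calls finds a first stage for SO that, whatever the receivers, is as good as any candidate containing an active user. This holds in both models, although the non-asymptotic global problem is NP-hard. When all users are active and are the only receivers, the same computation decides whether a complimentary subset exists and gives the least excess rate if none does.

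Two questions remain. We do not know whether all stages of the recursion can be found with $O(n)$ calls to an arbitrary SFM routine. We also do not know whether complimentary subsets of helpers can always be found in polynomial time in the asymptotic model.

\appendices

\section{Proof of Lemma~\ref{lemma:aug}}\label{app:aug}

Achievable vectors of sum-rate $\alpha$ exist, because raising a rate preserves \eqref{eq:SW}. They form a compact set, which is finite in the non-asymptotic model. Choose one, $\rv$, that minimizes the deficit $\sum_{i\in X}\max\Set{0,s_i-r_i}$. Suppose that $r_v<s_v$ for some $v\in X$.

Call $C$ \emph{tight} if $r(C)=h_a(C)$ for at least one $a\in\A$. We claim that every union $K$ of tight sets satisfies
\begin{equation}\label{eq:union}
 r(K)\leq H(V)-H(V\setminus K).
\end{equation}
This is true for $K=\emptyset$. Assume it for $K$, and let $r(C)=h_a(C)$. Applying \eqref{eq:SW} to $C\cap K$ and the same receiver $a$ gives
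\begin{align*}
 r(C\setminus K)&\leq h_a(C)-h_a(C\cap K)\\
 &=H(\RZ{C\setminus K}|\RZ{V\setminus C},\RS{a})\\
 &\leq H(\RZ{C\setminus K}|\RZ{V\setminus(C\cup K)})\\
 &=H(V\setminus K)-H(V\setminus(C\cup K)).
\end{align*}
Adding this to \eqref{eq:union} proves the claim for $K\cup C$.

Now let $K$ be the union of all tight sets that do not contain $v$, and put $D=V\setminus K$. Then $v\in D$, and \eqref{eq:union} gives
$$ r(D)\geq\alpha-H(V)+H(D). $$
If $D\not\subseteq X$, pick any $u\in D\setminus X$. If $D\subseteq X$, then $r(D)\geq s(D)$ by \eqref{eq:poly}; since $r_v<s_v$, we can pick $u\in D$ with $r_u>s_u$. In both cases $u\neq v$.

Move an amount $\varepsilon>0$ of rate from $u$ to $v$. The sum $r(C)$ falls only if $u\in C$ and $v\notin C$. No such $C$ is tight, because $u\notin K$. So for small $\varepsilon$ the new vector is achievable, no deficit arises at $u$, and the deficit at $v$ decreases. In the non-asymptotic model all the strict inequalities involved are between integers, and $\varepsilon=1$ works. This contradicts the choice of $\rv$. \hfill\IEEEQED

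\section{Proof of Theorem~\ref{theo:cost}}\label{app:cost}

Let $\alpha$ be the right side of \eqref{eq:cost}, and let $\sv$ be an optimal local vector of $X$. For nonempty $Y\subseteq X$, we have $s(X\setminus Y)\geq H(X)-H(Y)$. With \eqref{eq:local}, this gives
$$ s(Y)\leq H(Y)-\Rd{I(X)}\leq\alpha-H(V)+H(Y). $$
Lemma~\ref{lemma:aug} provides the extension.

Suppose that $i\in X$ is active and that an achievable $\rv$ extends an optimal local vector of $X$. Then $r(X)\geq H(X)-\Rd{I(X)}$ and
$$ r(V\setminus X)\geq h_i(V\setminus X)=H(V)-H(X). $$
Hence $r(V)\geq H(V)-\Rd{I(X)}$. Also $r(V)\geq R_\A$, so \eqref{eq:cost} holds with equality. The last statement follows. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lemma:J}}\label{app:J}

Put $\theta=J(X)$. Then $\psi_\theta(X)=0$, and $\psi_\theta(Y)\geq0$ for nonempty $Y\subseteq X$. For every partition $\Pat$ of $X$,
\begin{align*}
 0&\leq\sum_{C\in\Pat}\psi_\theta(C)-\psi_\theta(X)\\
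  &=\sum_{C\in\Pat}H(C)-H(X)-\theta(|\Pat|-1).
\end{align*}
So $I(X)\geq\theta=J(X)\geq I(X)$. Next, $s(Y)=H(Y)-\theta-\psi_\theta(Y)$. Hence $s(X)=H(X)-I(X)$, and $s(X\setminus Y)\geq H(X)-H(Y)$ for nonempty $Y\subseteq X$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

Let $U=V\setminus\Set{n}$. After the first update, we always have $\Xh\in\Cand$ and $\theta=J(\Xh)$, and $\theta$ never decreases.

\subsection{Phase 1}

When $\mathrm{Min}(t,W)$ is called, $\theta\geq J(W)$, so $\psi_\theta(W)\geq0$. The returned set $B$ is $\Set{t}$ or has negative value. In either case $\emptyset\neq B\subsetneq W$. Each call thus adds one part to $\Pat$, and the phase ends with singletons after $n-2$ calls.

Let $X$ maximize $J$ over the subsets of $U$ with at least two elements, and put $\theta^*=J(X)$. Suppose that $\theta<\theta^*$ throughout the phase. For nonempty $Y\subsetneq X$,
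\begin{align*}
 \psi_\theta(Y)&=\psi_{\theta^*}(Y)-(\theta^*-\theta)(|Y|-1)\\
 &>-(\theta^*-\theta)(|X|-1)=\psi_\theta(X).
\end{align*}
Consider the first call that splits $X$, so that $X\subseteq W$ and $\emptyset\neq B\cap X\subsetneq X$. By submodularity,
$$ \psi_\theta(B\cup X)\leq\psi_\theta(B)+\psi_\theta(X)-\psi_\theta(B\cap X)<\psi_\theta(B). $$
Since $t\in B\cup X\subseteq W$, this contradicts the fact that $B$ is a minimizer. Hence $\theta\geq\theta^*$ after Phase~1.

\subsection{A Preorder on $U$}

For $u\in U$, call the minimization of $\psi_\theta$ over $\Set{Y\colon n\in Y\subseteq V\setminus\Set{u}}$ problem $(u,\theta)$. By submodularity, it has a smallest minimizer $M_u(\theta)$, which is contained in every minimizer. These sets are used only in the analysis. We need two standard facts, the first of which is Topkis's monotonicity \cite{Topkis1978}.

\emph{(F1) If $\theta<\theta'$, $Y$ solves $(u,\theta)$ and $Y'$ solves $(u,\theta')$, then $Y'\subseteq Y$.} Indeed,
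\begin{align*}
 0&\leq\psi_{\theta'}(Y\cap Y')-\psi_{\theta'}(Y')\\
  &=\psi_{\theta}(Y\cap Y')-\psi_{\theta}(Y')-(\theta'-\theta)|Y'\setminus Y|\\
  &\leq\psi_{\theta}(Y)-\psi_{\theta}(Y\cup Y')-(\theta'-\theta)|Y'\setminus Y|\\
  &\leq-(\theta'-\theta)|Y'\setminus Y|.
\end{align*}

\emph{(F2) If $d\in U\setminus M_u(\theta)$, then $M_u(\theta)\subseteq M_d(\theta)$.} Omit the argument $\theta$. The set $M_u\cup M_d$ is feasible for $(d,\theta)$, so its value is at least $\psi_\theta(M_d)$. Submodularity then gives $\psi_\theta(M_u\cap M_d)\leq\psi_\theta(M_u)$. So $M_u\cap M_d$ solves $(u,\theta)$ and must contain $M_u$.

For $u,d\in U$, write $u\to_\theta d$ if $d\notin M_u(\theta)$. This relation is reflexive, and it is transitive by (F2). By (F1), it can only gain pairs as $\theta$ increases. Call $u$ and $d$ equivalent at $\theta$ if $u\to_\theta d$ and $d\to_\theta u$. Equivalence classes can only merge as $\theta$ increases. Hence the classes, taken over all $\theta$, form a laminar family: any two are disjoint or nested.

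\subsection{Correctness of Phase 2}

A call that does not end the inner loop returns a set of negative value, and so it strictly raises $\theta$. As $J$ takes finitely many values, every inner loop ends.

When the loop for $u<n-1$ ends, the last returned set misses some $d\in U$ with $d>u$. That set is a minimizer, so it contains $M_u$. Thus $u\to_\theta d$ at that call and at all later times. Following these relations upward gives:

\emph{(F3) During the loop for $u$, each $d<u$ satisfies $d\to_\theta e$ for some $e\in U$ with $e\geq u$.}

The loop for $u=n-1$ can end only with $Y=\Set{n}$. So $M_{n-1}(\theta)=\Set{n}$ at the final value of $\theta$. By (F3) and (F2), $M_d(\theta)=\Set{n}$ for every $d\in U$. Therefore $\psi_\theta\geq0$ on all proper subsets of $V$ that contain $n$.

Together with Phase~1, this shows that $\Xh$ maximizes $J$ over $\Cand$. By Lemma~\ref{lemma:J}, for all $X\in\Cand$,
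$$ I(\Xh)=J(\Xh)=\theta\geq J(X)\geq I(X). $$

\subsection{Number of Calls in Phase 2}

Fix $u$. Let its loop make $k_u$ calls, at values $\theta_1<\dotsb<\theta_{k_u}$, and let them return $Y_1,\dotsc,Y_{k_u}$. For $j<k_u$ we have $\psi_{\theta_j}(Y_j)<0$, $\theta_{j+1}=J(Y_j)$ and $\Set{u+1,\dotsc,n}\subseteq Y_j$. Also, by (F1),
\begin{equation}\label{eq:sandwich}
 Y_{j+1}\subseteq M_u(\theta_j)\subseteq Y_j.
\end{equation}
Charge each call $j\leq k_u-2$ to the set $K_j=U\setminus M_u(\theta_j)$. The charged sets have three properties.

First, $K_j$ is an equivalence class whose largest element is $u$. By \eqref{eq:sandwich} and $j+1<k_u$, we have $u\in K_j\subseteq\Set{1,\dotsc,u}$. Let $d\in K_j$ with $d<u$. By (F3), $u\to_{\theta_j}d\to_{\theta_j}e$ for some $e\geq u$. Then $e\in K_j$, so $e=u$, and $d$ is equivalent to $u$. Conversely, every element equivalent to $u$ lies in $K_j$ by definition.

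Second, $2\leq|K_j|<|U|$. The initial updates ensure $\psi_{\theta_j}(V\setminus\Set{u})\geq0$, so $Y_j\neq V\setminus\Set{u}$ and $K_j\neq\Set{u}$. Also $Y_{j+1}\neq\Set{n}$, so $K_j\neq U$.

Third, no set is charged more than twice. The set determines $u$, and for fixed $u$ the sets $K_j$ grow with $j$. If $K_j=K_{j+2}$ with $j+2\leq k_u-2$, then \eqref{eq:sandwich} forces $Y_{j+1}=Y_{j+2}$. This is impossible, because $\psi_{\theta_{j+2}}(Y_{j+1})=0>\psi_{\theta_{j+2}}(Y_{j+2})$.

A laminar family of proper subsets of $U$, each of size at least two, has at most $|U|-2=n-3$ members. At most two calls for each $u$ are uncharged. Hence
$$ \sum_{u\in U}k_u\leq2(n-3)+2(n-1)=4(n-2). $$
With Phase~1, the total is at most $5(n-2)$.

\subsection{Parts (a) and (b)}

Let $X\in\Cand$ contain an active user. Since $\theta=I(\Xh)\geq I(X)$, Theorem~\ref{theo:cost} gives
\begin{align*}
 R_\A(\Xh)&\leq\max\Set{R_\A,H(V)-\Rd{\theta}}\\
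 &\leq\max\Set{R_\A,H(V)-\Rd{I(X)}}=R_\A(X).
\end{align*}
This proves (a).

If $\A=V$, every candidate contains an active user, and $R_\A=H(V)-\Rd{I(V)}$. So $\Xh$ is optimal, and its excess rate is $\max\Set{0,\Rd{I(V)}-\Rd{\theta}}$. If $\theta\geq J(V)$, both this expression and the one in (b) are zero. If $\theta<J(V)$, Lemma~\ref{lemma:J} applies to $V$ and gives $I(V)=J(V)$. This proves (b). \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}

Let $\RW{1},\dotsc,\RW{4}$ be independent uniform symbols of a field with at least $n$ elements, and let $\RZ{i}=(\RW{1},\RW{2},\RW{3}+c_i\RW{4})$. If the $c_i$ are distinct, the entropy function $H_0$ equals $3$ on singletons and $4$ on larger sets. Then $J(X)=3-1/(|X|-1)$, and by Theorem~\ref{theo:main}(b) no subset is complimentary. If $c_i=c_j$ for exactly one pair, the entropy function $H_{ij}$ differs from $H_0$ only in that $H_{ij}(\Set{i,j})=3$. Then $J(\Set{i,j})=3>J(V)$, and a complimentary subset exists.

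Run the algorithm on $H_0$. For each query with $W\neq\emptyset$, mark one user $t$. If $L\neq\emptyset$, let $t$ be an element of $L$. Otherwise, let $t$ maximize $w_t$ over $W$. After at most $n-2$ queries, two users $i$ and $j$ are unmarked.

We claim that $\Set{i,j}$ is not a minimizer of any of these queries, under either $H_0$ or $H_{ij}$. It is infeasible unless $L=\emptyset$ and $i,j\in W$. In that case, if $w_i+w_j<3$, the empty set is strictly better. Otherwise $w_t\geq\frac32$, and $\Set{i,j,t}$ is strictly better, since adding $t$ raises the entropy by at most $1$.

All answers are therefore valid for both sources, and the algorithm errs on one of them. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:hard}}\label{app:hard}

We reduce from three-dimensional matching, which is NP-complete \cite{Karp1972}. An instance consists of disjoint sets $E_1,E_2,E_3$ of size $q\geq2$ and a nonempty set $T\subseteq E_1\times E_2\times E_3$. It asks for a perfect matching, that is, $q$ triples of $T$ that cover every element.

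Create one packet for each element, so that $H(V)=3q$. For $k=1,2,3$, the active user $a_k$ holds all packets outside $E_k$. For $\tau\in T$, the helper $b_\tau$ holds the three packets of $\tau$. In parts (b) and (c) we add helpers that hold no packet of $E_1$.

\emph{Claim.} With or without the added helpers, $R_\A\geq q$. The achievable integer vectors of sum-rate $q$ are exactly the indicator vectors of the sets $\Set{b_\tau\colon\tau\in N}$, where $N$ is a perfect matching.

To prove this, note that $h_{a_k}(C)$ counts the packets of $E_k$ whose holders all lie in $C$. So the users who hold some packet of $E_k$ send at least $q$ in total. If $r(V)=q$, it follows that every transmitting user holds packets of all three classes, and is therefore some $b_\tau$. Applying \eqref{eq:SW} to the holders of a single packet shows that the transmitting triples cover every element. Hence they form a perfect matching, and each has rate one. Conversely, a perfect matching assigns distinct transmitting holders to the packets of each $E_k$, which gives \eqref{eq:SW}.

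The claim proves (a). For the other parts we use two bounds. If $i\in X$, the partition $\Set{\Set{i},X\setminus\Set{i}}$ shows that $I(X)\leq H(\Set{i})$. If $X\subseteq\Set{a_1,a_2,a_3}$, then $I(X)\leq J(X)\leq3q/2$.

(b) Add a helper $b$ holding $2q-1$ of the packets of $a_1$. Then $I(\Set{a_1,b})=2q-1$. By the two bounds and $q\geq2$, no candidate has a larger value of $I$. By Theorem~\ref{theo:cost}, some subset containing an active user is complimentary if and only if $R_\A\geq q+1$. By the claim, this happens if and only if there is no perfect matching.

(c) Instead of $b$, add one helper for each distinct pair in $E_2\times E_3$ that occurs in a triple. It holds the two packets of that pair. No two helpers hold the same set of packets.

Suppose that a perfect matching exists, so $R_\A=q$. If $\tau$ belongs to a perfect matching, then $b_\tau$ and the helper of its pair form a complimentary subset, with optimal local vector $(1,0)$.

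Now let $X$ be any complimentary subset. Since $I(X)\leq\max\Set{3,3q/2}<2q$, Theorem~\ref{theo:cost} shows that $X$ contains no active user. By the claim, there is a perfect matching whose indicator vector $\rv$ attains local omniscience in $X$. Put $m=r(X)$. The members of $X$ hold different packet sets, so $m\geq1$. Matched triples are disjoint, so $H(X)\geq3m$. For a matched $b_\tau\in X$, local omniscience requires
$$ m-1=r(X\setminus\Set{b_\tau})\geq H(X)-3\geq3(m-1). $$
Thus $m=1$ and $H(X)=3$. So $b_\tau$ is the only triple helper in $X$, and $X$ reveals a triple that belongs to a perfect matching.

Given an algorithm as in (c), we find such a triple, delete its elements and all triples meeting them, and repeat until $q=1$. We answer no if any step fails, and otherwise check the result. This decides three-dimensional matching in polynomial time. \hfill\IEEEQED

\section{Proof of Corollary~\ref{coro:multi}}\label{app:multi}

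Let run $j$ return the value $\theta_j$ and fuse $p$ of the current super users into the set $F_j$. Here unfused users also count as super users.

We first show that $\theta_{j+1}\leq\theta_j$. Let run $j+1$ select $y$ super users. If $F_j$ is not among them, they already formed a candidate in run $j$. Otherwise, splitting $F_j$ gives a candidate of run $j$ whose value of $J$ is
$$ \frac{(y-1)\theta_{j+1}+(p-1)\theta_j}{y+p-2}\leq\theta_j. $$
In both cases $\theta_{j+1}\leq\theta_j$.

Next we show by induction that $I(F_j)=\theta_j$ in the original system. The partition of $F_j$ into the super users of run $j$ gives $I(F_j)\leq\theta_j$. For the reverse inequality, put $\phi(Y)=H(Y)-\theta_j$ and take any partition of $F_j$. We must show that the sum of $\phi$ over its parts is at least $\phi(F_j)$.

Let $C\subseteq F_j$ be a non-singleton super user of run $j$. By induction and the previous step, $I(C)\geq\theta_j$. Let $Q_1,\dotsc,Q_\ell$ be the parts that meet $C$, and let $Q$ be their union. Since $H(Q|C)\leq\sum_iH(Q_i|Q_i\cap C)$,
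$$ \sum_i\phi(Q_i)-\phi(Q)\geq\sum_i\phi(Q_i\cap C)-\phi(C)\geq0. $$
So merging these parts does not increase the sum. After doing this for each $C$, every part is a union of super users. For such a partition the sum is at least $\phi(F_j)$, by Theorem~\ref{theo:main} applied in run $j$.

It follows that $I(X_1)\geq\dotsb\geq I(X_K)$. Choose any optimal local vector $\sv^{(1)}$ of $X_1$. Given $\sv^{(k)}$, apply Theorem~\ref{theo:cost} with $X_{k+1}$ as both the user set and the receiver set. It extends $\sv^{(k)}$ to a vector $\sv^{(k+1)}$ of sum-rate
$$ \max\Set{R(X_{k+1}),\,H(X_{k+1})-\Rd{I(X_k)}}=R(X_{k+1}). $$
This construction does not involve $\A$. The final assertion is Theorem~\ref{theo:cost} applied to $X_k$ in $V$. \hfill\IEEEQED

\end{document}
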